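# Optimal Regret of Bandits with Memory under Global Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact cost of $\epsilon$-global Differential Privacy (DP) in regret minimisation is known for independent Bernoulli rewards. We determine it when the arms have memory. Observations are emitted by finite Markov or hidden Markov sources, and the arms may be linked by any known structure. First, we prove a Graves–Lai lower bound governed by
$$D_\epsilon(P,Q)=\min_R\{\epsilon\,\bar d(P,R)+h(R,Q)\},$$
where $\bar d$ is Ornstein's distance, $h$ is the relative entropy rate, and $R$ ranges over all stationary processes. Then, we give an anytime algorithm that attains the bound, with the same constant, at every instance satisfying a continuity condition. We verify this condition for the standard unstructured classes. Privatising batched counts cannot give such a result: for every $\epsilon$ and every window length, it loses an unbounded factor on two-state Markov chains. Our algorithm instead releases the law of long blocks, with noise calibrated to a Wasserstein distance. Finally, we show that this mechanism is universal. It produces one private synthetic stream that preserves every error exponent of every private adaptive experiment.

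## 1 Introduction

In a multi-armed bandit, a learner chooses repeatedly among $K$ options and sees only the outcome of the chosen one. Take a hospital that assigns each arriving patient to one of $K$ treatment units. Later assignments depend on earlier outcomes, so publishing the assignments can disclose those outcomes. Requiring $\epsilon$-global DP limits this disclosure. Its cost is measured by the regret, the expected loss relative to always using the best unit.

The outcomes of a unit need not be independent. Its equipment has an unrecorded condition that changes with use, so good and bad outcomes come in spells. Without privacy, bandit theory has treated dependent rewards since the 1980s. *We find the exact cost of privacy for bandits whose arms have memory.*

**Related Works.** Lai and Robbins (1985) identified the optimal coefficient of $\log T$ in the regret. Anantharam et al. (1987) extended it to Markov rewards. Graves and Lai (1997) extended it to structured families of controlled Markov chains.

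Under $\epsilon$-global DP and independent rewards, the order of the regret was settled by Shariff and Sheffet (2018), Sajed and Sheffet (2019) and Azize and Basu (2022). Our starting point is the work of Azize et al. (2025). They found the exact coefficient for Bernoulli arms, in terms of
$$\mathrm d_\epsilon(x,y)=\min_z\{\epsilon|z-x|+\mathrm{kl}(z,y)\}.$$
Their lower bound changes the environment twice, once by group privacy and once by a likelihood ratio.

The same quantity appears in best-arm identification (Jourdan and Azize, 2025; Chen et al., 2026). Jacobsen et al. (2026) showed that $\min_R\{\epsilon\,\mathrm{TV}(P,R)+\mathrm{KL}(R,Q)\}$ is the optimal growth rate of private e-values for two simple i.i.d. hypotheses. Luu (2026) showed that the coefficient returns to its non-private value if each user's own action is hidden. All these private results assume independent observations. Private release of Markov trajectories has been studied (Benvenuti and Hale, 2026), but we know of no exact private regret constant for dependent rewards. Our first question is:

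> Q1. *What replaces $\mathrm d_\epsilon$ when rewards are dependent and arms share structure, and can the resulting bound be attained?*

The optimal Bernoulli algorithms add noise to a sufficient statistic of each batch. For a Markov chain, the sufficient statistic is essentially the table of transition counts. This raises a second question:

> Q2. *Is it enough to privatise such counts? If not, what should be released?*

**Aim and Contributions.** We answer both questions for finite-state sources.

1. *Regret lower bound.* Theorem 5 holds for every model class. Total variation is replaced by Ornstein's $\bar d$ distance, and the intermediate environment is an arbitrary stationary process.

2. *Mechanism and matching upper bound.* Proposition 6 gives a private estimate of the law of long blocks, with a sharp concentration inequality. An anytime algorithm built on it attains the lower bound at every regular instance (Theorem 8 and Corollary 9).

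3. *Counts are not enough.* Theorem 10 gives two-state Markov bandits on which privacy is almost free. Yet every private policy based on batched counts of words of a fixed length loses an arbitrarily large factor.

4. *One release is enough.* By Theorem 11, any private adaptive experiment can be run on a single model-free synthetic stream. No probability grows by more than a subexponential factor.

## 2 Background

**Sources.** Fix a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$, a reward map $r:\mathcal X\to[0,1]$, and a number $S$ of hidden states. A *source* is a kernel $P(x,s'\mid s)$: in state $s$, it emits $x$ and moves to $s'$. We write $P_s(x)$ for the probability of emitting the word $x$ from state $s$.

A source is *primitive* if some power of its hidden transition matrix is positive. It then has a unique stationary output process. We write $P^{(n)}$ for the law of $n$ consecutive observations of this process, and $\mu(P)$ for its mean reward. The case $S=1$ gives i.i.d. observations. A Markov chain is the case where the state is the last observation.

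**Bandits with memory.** An instance $\nu=(P_1,\dots,P_K)$ consists of $K$ primitive sources, with arbitrary initial states. The learner knows a class $\mathcal E$ of instances that contains $\nu$. We assume nothing about $\mathcal E$. We consider two models.

- In the *rested* model, each arm has its own hidden state, which moves only when that arm is pulled.
- In the *controlled* model, there is one hidden state, and pulling $a$ moves it according to $P_a$. The arms are then control laws for one partially observed system.

**Regret minimisation.** Let $\mu^\star=\max_a\mu(P_a)$ and $\Delta_a=\mu^\star-\mu(P_a)$. Let $A^\star=A^\star(\nu)$ be the set of optimal arms, and $N_a(T)$ the number of pulls of $a$ in $T$ rounds. The regret is
$$\mathrm{Reg}_T(\pi,\nu)=\sum_a\Delta_a\,\mathbb E_\nu[N_a(T)].$$
A policy is *consistent* if its regret is $o(T^p)$ for all $p>0$ and all $\nu\in\mathcal E$.

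**Bandits under DP.** Fix $\epsilon>0$. A function $\phi\ge0$ on words is *$\epsilon$-stable* if $\phi(x)\le e^{\epsilon\, d_{\rm Ham}(x,y)}\phi(y)$ for all $x,y$, where $d_{\rm Ham}$ is the Hamming distance. Sums and averages of $\epsilon$-stable functions are $\epsilon$-stable.

**Definition 1 ($\epsilon$-global DP).** A policy $\pi$ is $\epsilon$-global DP if, for every $T$ and every action sequence $\mathbf a\in[K]^T$, the function
$$x\mapsto\mathcal V_x(\mathbf a)=\prod_{t=1}^T\pi_t(a_t\mid a_1,x_1,\dots,a_{t-1},x_{t-1})$$
is $\epsilon$-stable.

This is the definition used by Azize et al. (2025). It constrains the policy alone, so it needs no change for dependent data.

**Distances between processes.** For laws $U,R$ on $\mathcal X^n$, let $W(U,R)$ be the least expected Hamming distance over their couplings. By Kantorovich duality, $W(U,R)$ is the maximum of $\mathbb E_Uf-\mathbb E_Rf$ over 1-Lipschitz $f$. Hence it is a norm of $U-R$. Also, $\mathrm{TV}\le W\le n\,\mathrm{TV}$.

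For any source $Q$, put $Q_n^*(x)=\max_sQ_s(x)$ for $x\in\mathcal X^n$. This measure has mass at most $S$. Write $\mathrm{KL}(R,Q_n^*)=\sum_xR(x)\log(R(x)/Q^*_n(x))$. For a stationary process $R$, define
$$\bar d(P,R)=\lim_n\tfrac1nW(P^{(n)},R^{(n)}),\qquad h(R,Q)=\lim_n\tfrac1n\mathrm{KL}(R^{(n)},Q^*_n).$$
Both limits exist (Appendix B). The first is the distance of Ornstein (1973). If $Q$ is primitive with stationary hidden law $\omega$, then
$$(\min_s\omega_s)\,Q_n^*\le Q^{(n)}\le Q_n^*,\tag{1}$$
so the second is the usual relative entropy rate.

**Definition 2 (Private divergence rate).** For a primitive source $P$ and any source $Q$,
$$D_\epsilon(P,Q)=\min_{R\text{ stationary}}\{\epsilon\,\bar d(P,R)+h(R,Q)\}.$$
Its block version, for a law $U$ on $\mathcal X^n$, is the minimum over laws $R$ on $\mathcal X^n$
$$J_n(U,Q)=\min_R\{\epsilon W(U,R)+\mathrm{KL}(R,Q_n^*)\}.$$

Infimal convolutions of this form were studied, without privacy, by Dupuis and Mao (2022).

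We use two lemmas, proved in Appendix B. Part (b) of the first is a standard concentration bound in the style of Marton (1996).

**Lemma 3 (Mixing).** Let $P$ be primitive. There are constants $c=c(P,\epsilon)$ and $c'=c'(P)$ such that the following hold for every $n$ and every $X\in\mathcal X^n$ emitted by $P$ from any initial law.

(a) For every $\epsilon$-stable $\phi$, $\mathbb E\phi(X)$ is within a factor $c$ of $\mathbb E_{P^{(n)}}\phi$.

(b) For every 1-Lipschitz $f$ and $t\in\mathbb R$, $\ \mathbb E\exp\big(t(f(X)-\mathbb E_{P^{(n)}}f)\big)\le\exp(c'|t|+c't^2n)$.

(c) Let a random word consist of $w$ segments of fixed lengths. Suppose that, given the earlier segments, each is emitted by a prescribed primitive source from some initial law. Replacing the segments by independent stationary ones changes the mean of any $\epsilon$-stable function by a factor at most $c^w$, where $c$ is the largest constant of these sources.

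**Lemma 4 (Properties of the divergence).** Let $P$ be primitive and $Q$ any source.

(a) $J_n(U,Q)$ is at least $-\log S$, and is $\epsilon$-Lipschitz in $U$ for $W$. For every positive $\epsilon$-stable $\phi$,
$$\log\sum_xQ_n^*(x)\phi(x)\ \ge\ \mathbb E_U\log\phi-J_n(U,Q).\tag{2}$$

(b) $D_\epsilon(P,Q)=\lim_n\frac1nJ_n(P^{(n)},Q)=\sup_n\frac1nJ_n(P^{(n)},Q)$. Along powers of two, the convergence is uniform in $Q$.

(c) If $Q'\ge e^{-\beta}Q$ entrywise, then $D_\epsilon(P,Q')\le D_\epsilon(P,Q)+\beta$.

(d) If $Q$ is primitive, then $\epsilon\bar d(P,Q)-c'(Q)\epsilon^2\le D_\epsilon(P,Q)\le\min\{\epsilon\bar d(P,Q),h(P,Q)\}$.

## 3 Regret Lower Bound under $\epsilon$-global DP

Fix $\nu\in\mathcal E$. For $j\ge1$, define
$$\Lambda_j=\Big\{\lambda=(Q_a)_a\in\mathcal E:\ A^\star(\lambda)\cap A^\star=\emptyset,\ \ \mathrm{TV}(P_a^{(j)},Q_a^{(j)})\le\tfrac1j\ \text{ for all }a\in A^\star\Big\}.$$
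These sets decrease to a set $\Lambda_\infty$. Its members look exactly like $\nu$ on the optimal arms, but have a better arm elsewhere. For a set $\Lambda$ of instances, let
$$\mathrm{val}(\Lambda)=\inf\Big\{\sum_{a\notin A^\star}\eta_a\Delta_a:\ \eta\ge0,\ \sum_{a\notin A^\star}\eta_aD_\epsilon(P_a,Q_a)\ge1\ \text{ for all }\lambda\in\Lambda\Big\},$$
with $\inf\emptyset=\infty$. Put
$$C(\nu)=\mathrm{val}(\Lambda_\infty),\qquad C^+(\nu)=\lim_j\mathrm{val}(\Lambda_j)\ge C(\nu).$$
We call $\nu$ *regular* if $C^+(\nu)=C(\nu)$. Continuity conditions of this kind are also imposed without privacy (Combes et al., 2017).

**Theorem 5 (Regret lower bound).** In the rested model, every consistent $\epsilon$-global DP policy satisfies, for every $\nu\in\mathcal E$,
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\pi,\nu)}{\log T}\ge C(\nu).$$
The same holds in the controlled model if the number of switches between arms is $o(\log T)$ in probability under $\nu$.

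**Implications of Theorem 5.**

(a) For an unstructured class $\mathcal E=\mathcal M^K$, changing one arm at a time gives
$$C(\nu)=\sum_{a\notin A^\star}\frac{\Delta_a}{D_{\inf}(P_a,\mu^\star)},\qquad D_{\inf}(P,\mu)=\inf\{D_\epsilon(P,Q):Q\in\mathcal M,\ \mu(Q)>\mu\}.\tag{3}$$

(b) For $S=1$, superadditivity (Appendix B) and product laws give $J_n=nJ_1$. Hence $D_\epsilon=\min_R\{\epsilon\mathrm{TV}(P,R)+\mathrm{KL}(R,Q)\}$, which is $\mathrm d_\epsilon$ for Bernoulli arms. This case covers structured bandits with finitely many outcomes. It also covers episodic tabular reinforcement learning with finitely many published policies, where an observation is a trajectory with finitely many reward values.

(c) By Lemma 4(d), $D_\epsilon(P,Q)/\epsilon\to\bar d(P,Q)$ as $\epsilon\to0$. Under strong privacy, Ornstein's distance measures how hard two sources are to tell apart.

**Proof of Theorem 5.** Fix a positive vector $\eta$ with $\sum_{a\notin A^\star}\eta_a\Delta_a<C(\nu)$. Then some $\lambda\in\Lambda_\infty$ has
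$$\gamma:=\sum_{a\notin A^\star}\eta_aD_\epsilon(P_a,Q_a)<1.$$
Let $n_a=\lfloor\eta_a\log T\rfloor$. Let $\Omega$ be the set of action sequences with $N_a(T)\le n_a$ for all $a\notin A^\star$. Steps 1–3 prove that, in the rested model, for any $\Omega'\subseteq\Omega$ and along any sequence of horizons,
$$\mathbb P_\nu(\Omega')\ge T^{-o(1)}\quad\Longrightarrow\quad\mathbb P_\lambda(\Omega')\ge T^{-\gamma-o(1)}.\tag{4}$$

*Step 1: Passing to tapes.* Draw the observations of each arm in advance, on a tape. For an action sequence $\mathbf a$, let $x(\mathbf a)$ be the word obtained by reading the tapes in the order $\mathbf a$. Given the tapes, $\Omega'$ has probability
$$\Phi=\sum_{\mathbf a\in\Omega'}\mathcal V_{x(\mathbf a)}(\mathbf a).$$
Each tape entry occurs at most once in $x(\mathbf a)$, so $\Phi$ is $\epsilon$-stable in the tapes.

By Lemma 3(c), making the tapes stationary changes $\mathbb E\Phi$ by a bounded factor. The tapes of $A^\star$ then have the same law under $\nu$ and $\lambda$. Averaging them out leaves an $\epsilon$-stable function $\phi\le1$ on $\prod_{a\notin A^\star}\mathcal X^{n_a}$. Up to constant factors,
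$$\mathbb P_\nu(\Omega')\asymp\mathbb E_P\phi,\qquad\mathbb P_\lambda(\Omega')\asymp\mathbb E_Q\phi,\tag{5}$$
where $\mathbb E_P$ and $\mathbb E_Q$ refer to $\bigotimes_aP_a^{(n_a)}$ and $\bigotimes_aQ_a^{(n_a)}$.

*Step 2: Controlling the typical value of $\phi$.* Assume the left side of (4). Then $\bar\phi:=\mathbb E_P\phi\ge T^{-o(1)}$, and $\phi$ is positive everywhere by stability. Since $\phi\le1$, the event $\{\phi\ge\bar\phi/2\}$ has probability at least $\bar\phi/2$.

The function $\log\phi$ is $\epsilon$-Lipschitz in $O(\log T)$ coordinates. Apply Lemma 3(b) to one tape after another. For each $\beta>0$, there is $\beta'>0$ such that, for large $T$, $\log\phi$ exceeds its mean by $\beta\log T$ with probability at most $T^{-\beta'}<\bar\phi/2$. Hence $\mathbb E_P\log\phi\ge\log(\bar\phi/2)-\beta\log T$. As $\beta$ is arbitrary, $\mathbb E_P\log\phi\ge-o(\log T)$.

*Step 3: Changing the environment.* Apply (2) to one tape after another, then use (1) and Lemma 4(b):
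$$\log\mathbb E_Q\phi\ \ge\ \mathbb E_P\log\phi-\sum_{a\notin A^\star}n_aD_\epsilon(P_a,Q_a)-O(1)\ \ge\ -(\gamma+o(1))\log T.$$
This proves (4).

*Step 4: Using consistency.* Suppose that $\mathbb P_\nu(\Omega)$ stays bounded away from zero along a sequence of horizons. In the rested model, (4) gives $\mathbb P_\lambda(\Omega)\ge T^{-\gamma-o(1)}$.

In the controlled model, choose $w_T=o(\log T)$ such that the action sequence has at most $w_T$ constant runs with $\nu$-probability tending to one. Let $\Omega'$ consist of the sequences in $\Omega$ with at most $w_T$ runs. In either model, $\mathbb P(\mathbf a)=\mathbb E\,\mathcal V_X(\mathbf a)$, where $X$ is the word observed when the fixed sequence $\mathbf a$ is played.

Apply Lemma 3(c) with the runs as segments. The probabilities of each $\mathbf a\in\Omega'$ in the two models are within a factor $c^{2w_T}=T^{o(1)}$, under $\nu$ and under $\lambda$. So (4) again gives $\mathbb P_\lambda(\Omega)\ge T^{-\gamma-o(1)}$.

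On $\Omega$, the arms of $A^\star$ are pulled $T-O(\log T)$ times, and they are suboptimal under $\lambda$. Thus $\mathrm{Reg}_T(\pi,\lambda)\ge T^{1-\gamma-o(1)}$, which contradicts consistency. Therefore $\mathbb P_\nu(\Omega)\to0$.

*Step 5: Concluding.* Let $0\le u<C(\nu)$. The compact set $\{z\ge0:\sum_{a\notin A^\star}z_a\Delta_a\le u\}$ is covered by finitely many boxes $\prod_a[0,\eta_a]$ with $\eta$ as above. Hence $\mathbb P_\nu(\sum_a\Delta_aN_a(T)\le u\log T)\to0$. Take expectations and let $u\uparrow C(\nu)$. ∎

**Key Changes in Proof.** Inequality (2) is the double change of environment of Azize et al. (2025), applied to whole words. Hamming couplings also underlie the lower bounds of Canonne et al. (2019).

Azize et al. couple rewards round by round, but a coupling that attains $W$ may look into the future. Step 1 makes such couplings legitimate. Step 2 needs concentration only under the true instance, so the intermediate process is unrestricted.

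## 4 Algorithm Design and Regret Analysis

We start with the mechanism. Cut a word $x\in\mathcal X^n$, with $n=mk$, into $m$ consecutive blocks of length $k$. Let $\hat P_x$ be their empirical law on $\mathcal X^k$. Put
$$v=|\mathcal X|^k,\qquad\theta=\min\{1,\sqrt{v/(\epsilon n)}\}.$$
The *block mechanism* outputs a law $\tilde P$ on $\mathcal X^k$. With respect to the uniform measure on the simplex, its density is proportional to
$$\exp\Big(-(1-\theta)\,\epsilon\,\big[mW(\tilde P,\hat P_x)-\theta n\big]_+\Big).\tag{6}$$

**Proposition 6 (Privacy and concentration of the block mechanism).**

(a) The output density at each point is an $\epsilon$-stable function of $x$.

(b) For every $x$, $\ \mathbb E\exp\big(\epsilon mW(\tilde P,\hat P_x)\big)\le\exp(3\sqrt{\epsilon vn})$.

(c) If $x$ is emitted by any source $Q$ from any initial law, then
$$\mathbb E\exp\big(mJ_k(\tilde P,Q)\big)\le e^{b(m,k)},\qquad b(m,k)=3\sqrt{\epsilon vmk}+v\log(m+1).$$

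**Discussions.** (a) Part (c) is a private Sanov bound for dependent data. It involves no mixing constant, which matters because the alternatives may mix arbitrarily slowly.

(b) Density (6) is an exponential mechanism (McSherry and Talwar, 2007) for the norm matched to the sensitivity, as in Hardt and Talwar (2010). The usual analysis spends half of the budget on the normalising constant. The flat top, which resembles the smoothing of Asi and Duchi (2020), reduces that share to $\theta$.

**Proof Sketch.** The normalising constant is an average of volumes of balls of radius at least $\theta n$, intersected with the simplex. By convexity, these volumes change little when the centre moves. Part (c) follows by choosing $R=\hat P_x$ in the definition of $J_k$. Appendix C gives the full proof.

**Algorithm Design.** The algorithm estimates, plans, tests and commits, as do the non-private algorithms of Lattimore and Szepesvári (2017) and Dong and Ma (2023). As in Azize et al. (2025), evidence from earlier batches is kept. In epoch $\ell$, we set:

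- $k=k_\ell$, the largest power of two with $|\mathcal X|^k\le\log\ell$, or $1$ if there is none;
- $\delta=\delta_\ell=\ell^{-1/4}$;
- $L_\ell=1^2+2^2+\dots+\ell^2$.

The call $\mathrm{Release}(a,m)$ pulls arm $a$ for $mk$ consecutive rounds and returns the output of the block mechanism. For a law $U$ on $\mathcal X^k$, $\mu(U)$ is the mean reward of its first coordinate. Ties are broken in a fixed order.

**Algorithm 1 (DP-Block).** Set $Z(\lambda)=0$ for all $\lambda=(Q_a)_a\in\mathcal E$. For $\ell=1,2,\dots$:

1. **Estimate.** Let $U_a=\mathrm{Release}(a,\ell)$ for all $a$. Put $\hat\Delta_a=\max_{a'}\mu(U_{a'})-\mu(U_a)$ and $A=\{a:\hat\Delta_a\le2\delta\}$.

2. **Refine.** Let $V_a=\mathrm{Release}(a,\ell^4)$ for $a\in A$. Define
$$\hat\Lambda_\ell(t)=\{\lambda\in\mathcal E:\ A^\star(\lambda)\cap A=\emptyset,\ \ \mathrm{TV}(Q_a^{(k)},V_a)<t\ \text{ for all }a\in A\}.$$

3. **Plan.** Choose integers $m_a\in[\ell,\ell^3]$, for $a\notin A$, that minimise $\sum_{a\notin A}m_a\hat\Delta_a$ subject to
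$$\sum_{a\notin A}m_a\big(J_k(U_a,Q_a)-1\big)\ge\ell^2\quad\text{for all }\lambda\in\hat\Lambda_\ell(3\delta).\tag{7}$$
If this is infeasible, take $m_a=\ell$.

4. **Explore.** For $a\notin A$, let $Y_a=\mathrm{Release}(a,m_a)$, and add $m_aJ_k(Y_a,Q_a)-b(m_a,k)$ to $Z(\lambda)$ for every $\lambda$.

5. **Test.** If $Z(\lambda)<L_\ell+\ell$ for some $\lambda\in\hat\Lambda_\ell(\delta)$, the test fails. In that case, let $V_a=\mathrm{Release}(a,\ell^4)$ for all $a\notin A$.

6. **Commit.** Among the arms for which $V_a$ was drawn in this epoch, play the one with the largest $\mu(V_a)$ for $\lceil e^{L_\ell}\rceil$ rounds.

Given $A$ and the integers $m_a$, both (7) and passing the test are closed conditions on the releases. So the policy is measurable.

**Proposition 7 (Privacy analysis).** DP-Block is $\epsilon$-global DP.

**Proof.** The first $T$ actions are a function of the releases completed before round $T$. The joint density of these releases has one factor for each batch. Once the values of the releases are fixed, the batches are fixed disjoint sets of rounds. Changing one observation therefore changes at most one factor, by at most $e^\epsilon$. Integrate over the releases that produce a given action sequence. ∎

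**Theorem 8 (Regret upper bound).** In both models, for every class $\mathcal E$ and every $\nu\in\mathcal E$, DP-Block makes $O((\log T)^{1/3})$ switches and has regret $O(\log^2T)$. Moreover,
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\text{DP-Block},\nu)}{\log T}\le C^+(\nu).$$

**Corollary 9 (Exact constant).** At every regular instance, DP-Block satisfies $\mathrm{Reg}_T/\log T\to C(\nu)$, which is the bound of Theorem 5. The following instances are regular.

(i) All instances with $\mu^\star<\max r$, when $\mathcal E=\mathcal M^K$ and $\mathcal M$ is the set of all primitive sources with $S$ hidden states.

(ii) All instances with $\mu^\star\notin r(\mathcal X)$, when $\mathcal E=\mathcal M^K$ and $\mathcal M$ is the set of all primitive Markov chains on $\mathcal X$. Here $C(\nu)$ is finite.

(iii) All instances of a finite class.

**Comments.** (a) Case (i) with $S=1$ and binary rewards recovers the constant of Azize et al. (2025). Case (ii) includes every instance made of two-state chains with rewards $0$ and $1$.

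(b) The algorithm does not know the horizon or any mixing time, and the optimal arm need not be unique.

**Proof Sketch.** By Proposition 6(c), the true instance is rarely rejected, so wrong commitments cost $O(1)$ in total. By Lemma 4(b), the plan approaches the program defining $C^+(\nu)$. Each epoch then collects about $\ell^2$ units of evidence at cost about $C^+(\nu)\ell^2$. Appendix D proves Theorem 8 and Corollary 9.

## 5 Comparative Analysis

We now compare the block mechanism with count-based policies, and then with all private experiments. Both results concern the rested model.

**Count-based policies.** A *$k$-count policy* cuts the observations of each arm at deterministic positions $n_1<n_2<\cdots$, with $j/n_j\to0$. It sees them only through the number of occurrences of each word of length $k$ in each completed batch, overlaps included. It may process these counts in any way. The algorithms of Azize et al. (2025) have $k=1$, and transition counts correspond to $k=2$.

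**Theorem 10 (Counts lose an unbounded factor).** Let $\mathcal X=\{0,1\}$ and $r(x)=x$, and let $\mathcal E$ consist of all pairs of primitive Markov chains. Fix $\epsilon>0$, $k\ge1$ and $\mu^\star\in(\frac12,1)$. In the instance $\nu_p$, arm 1 has mean $\mu^\star$, and arm 2 flips its value with probability $p\in(0,1)$ at each pull. Put $\Delta=\mu^\star-\frac12$ and $\kappa=\mathrm{kl}(\frac12,\mu^\star)$.

(a) As $p\to0$, $\ C(\nu_p)=(1+O(p))\dfrac{\Delta}{\kappa p}$. The same holds for the non-private constant, defined with $h$ in place of $D_\epsilon$.

(b) Every consistent $\epsilon$-global DP $k$-count policy satisfies $\ \displaystyle\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\pi,\nu_p)}{\log T}\ge\frac{\Delta}{k\epsilon p}$.

The ratio of (b) to (a) tends to $\kappa/(k\epsilon)$. It grows like $1/\epsilon$, and for fixed $k$ and $\epsilon$ it is unbounded as $\mu^\star\to1$.

The reason is that a real run of arm 2 lasts about $1/p$ rounds, so many observations must be changed to forge one. Counts cannot distinguish it from a run of length $k$, which is cheap to forge. Appendix E gives the proof.

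**Arbitrary private experiments.** A *private experiment of length $n$* makes $n$ adaptive pulls and outputs a decision from a finite set. Its actions and decision are jointly $\epsilon$-DP.

Define a *synthetic stream* for each arm as follows. Its $j$-th batch takes $j$ blocks of length $k_j$ from the arm and applies the block mechanism. It rounds $j\tilde P$ to nonnegative integers with sum $j$, changing each entry by at most one. It then lists the resulting $j$ blocks in uniformly random order. This construction depends only on $\mathcal X$ and $\epsilon$.

To *simulate* an experiment, answer each request for arm $a$ with the next symbol of its synthetic stream. Draw a new batch when none is left.

**Theorem 11 (Universality).** The simulation is $\epsilon$-global DP and makes at most $n+o(n)$ real pulls. For every instance $\nu$, there is $\xi_\nu(n)=o(n)$ with the following property. For every private experiment of length $n$ and every event $E$ determined by its actions and decision,
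$$\mathbb P_\nu^{\rm sim}(E)\le e^{\xi_\nu(n)}\,\mathbb P_\nu(E).$$

Thus, whatever error exponents a private experiment achieves on a family of instances, they can be achieved from this one stream. This applies even when the optimal exponents are unknown, as in fixed-budget best-arm identification.

An exactly universal mechanism exists for a single count (Ghosh et al., 2009), but not for histograms (Brenner and Nissim, 2010). Theorem 11 shows that universality holds at the level of exponents, for adaptive experiments and dependent data. Drawing batches ahead of a simulated policy is close to the delayed tracking of Komiyama et al. (2022). Appendix F gives the proof.

## 6 Discussions and Future Works

For finite-state sources, $\epsilon$-global DP replaces the relative entropy rate in the Graves–Lai program by its infimal convolution with $\epsilon\bar d$. Attaining this value can require information about the order of observations that transition counts discard.

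The results have several limits.

- They are asymptotic. Blocks grow very slowly, and we make no claim that DP-Block is practical.
- At irregular instances, we only place the optimal constant between $C(\nu)$ and $C^+(\nu)$.
- In the controlled model, the lower bound assumes few switches, in the spirit of Graves and Lai (1997). Frequent switching can itself be informative.
- DP limits the influence of each recorded observation. It does not hide what correlated observations reveal about it (Kifer and Machanavajjhala, 2011).

Unrestricted switching and continuous observations with memory remain open.

## Appendix A. Outline

Appendix B proves Lemmas 3 and 4. Appendix C proves Proposition 6. Appendix D proves Theorem 8 and Corollary 9. Appendices E and F prove Theorems 10 and 11.

## Appendix B. Mixing and Divergence Proofs

**Proof of Lemma 3.** Choose $g$ and $\alpha>0$ such that all $g$-step hidden transition probabilities are at least $\alpha$.

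(a) Overwrite the first $\min\{g,n\}$ symbols by a fixed symbol. This changes $\phi$ by a factor at most $e^{\epsilon g}$, and leaves a function $\psi$ of the later symbols. Let $z$ be the largest conditional mean of $\psi$ given the hidden state at time $g$. From every initial law, the mean of $\psi$ lies in $[\alpha z,z]$. So $c=e^{2\epsilon g}/\alpha$ works.

(b) Run two copies of the source independently until their hidden states meet, and identically afterwards. In each $g$ steps, they meet with probability at least $\alpha$. So their expected Hamming distance is at most $g/\alpha$.

It follows that $|\mathbb Ef(X)-\mathbb E_{P^{(n)}}f|\le g/\alpha$ from every fixed initial state. Reveal the pairs (symbol, hidden state) one at a time. By the same coupling, each increment of the Doob martingale of $f$ lies in an interval of length $1+g/\alpha$. Hoeffding's lemma gives the bound for a fixed initial state, and averaging gives it for any initial law.

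(c) Condition on the first $w-1$ segments and apply (a) to the last. Its stationary average is an $\epsilon$-stable function of the first $w-1$ segments. Repeat. ∎

**Superadditivity.** Let $R$ be a law on $\mathcal X^{n+m}$, with marginals $R'$ on the first $n$ and $R''$ on the last $m$ coordinates. Restricting a coupling gives
$$W(P^{(n+m)},R)\ge W(P^{(n)},R')+W(P^{(m)},R'').$$
Entropy is subadditive and $Q^*_{n+m}(xy)\le Q_n^*(x)Q_m^*(y)$, so
$$\mathrm{KL}(R,Q^*_{n+m})\ge\mathrm{KL}(R',Q^*_n)+\mathrm{KL}(R'',Q^*_m).$$
By Fekete's lemma, the limits defining $\bar d$ and $h$ exist and equal the corresponding suprema. The same holds for $D:=\lim_n\frac1nJ_n(P^{(n)},Q)$.

**Proof of Lemma 4.** (a) The lower bound holds because $Q_n^*$ has mass at most $S$. The Lipschitz property is the triangle inequality. For any $R$, stability and the Gibbs variational inequality give
$$\mathbb E_U\log\phi\le\epsilon W(U,R)+\mathbb E_R\log\phi\le\epsilon W(U,R)+\mathrm{KL}(R,Q_n^*)+\log\sum_xQ_n^*(x)\phi(x).$$

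(b) and (c) We have $D\ge0$ by (a), and $D\le\epsilon$ by taking $R=Q_s$. Write $F_k(R)=\epsilon W(P^{(k)},R)+\mathrm{KL}(R,Q_k^*)$. This function is convex, and jointly lower semicontinuous in $(R,Q)$. Clearly $D\le\epsilon\bar d(P,R)+h(R,Q)$ for every stationary $R$.

For the converse, let $R_n$ minimise $F_n$. Let $R_{n,k}$ be the average of its marginals on the $n-k+1$ windows of length $k$. For each of the $k$ offsets, split the coordinates into such windows and at most two leftover pieces. Each leftover piece contributes at least $-\log S$. Superadditivity, averaging over the offsets and convexity give
$$F_n(R_n)\ge\frac{n-k+1}{k}F_k(R_{n,k})-2\log S.$$
Along a subsequence, $R_{n,k}$ converges for every $k$. The limits are the marginals of a stationary process $R$. Thus $D\ge F_k(R^{(k)})/k$ for all $k$. Letting $k\to\infty$ shows that $D=D_\epsilon(P,Q)$ and that the minimum is attained.

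If $Q'\ge e^{-\beta}Q$, then $(Q')_n^*\ge e^{-\beta n}Q_n^*$, which proves (c). Every kernel close enough to $Q$ satisfies this inequality. So $D_\epsilon(P,\cdot)$ is upper semicontinuous on the compact set of all kernels. Each $J_k(P^{(k)},\cdot)$ is lower semicontinuous.

Along powers of two, the upper semicontinuous functions $D_\epsilon(P,\cdot)-J_k(P^{(k)},\cdot)/k$ therefore decrease to zero. By Dini's theorem, they converge uniformly.

(d) For the upper bound, take $R=Q$ and $R=P$. For the lower bound, apply (2) to $\phi=e^{\epsilon f}$, where $f$ is a Kantorovich potential for $W(P^{(n)},Q^{(n)})$. By Lemma 3(b),
$$\sum_xQ_n^*(x)\phi(x)\le S\exp(\epsilon\,\mathbb E_{Q^{(n)}}f+c'\epsilon+c'\epsilon^2n).$$
Take logarithms, divide by $n$ and let $n\to\infty$. ∎

## Appendix C. Concentration Inequality Proof

If $\theta=1$, the output is uniform and $\epsilon mW\le\epsilon n\le\sqrt{\epsilon vn}$, so (a) and (b) hold. For these two parts, assume now that $\theta<1$. Then $v=\theta^2\epsilon n$.

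Put $\rho_x(U)=mW(U,\hat P_x)\le n$. For neighbouring words $x,x'$, we have $|\rho_x-\rho_{x'}|\le1$. Let $\mathrm{vol}_x(t)$ be the uniform probability of $\{U:\rho_x(U)\le t\}$ in the simplex.

Shrinking this set towards $\hat P_x$ by a factor $\alpha\le1$ keeps it in the simplex. It also multiplies $\rho_x$ by $\alpha$, because $W$ is a norm. Hence
$$\mathrm{vol}_x(\alpha t)\ge\alpha^v\,\mathrm{vol}_x(t).\tag{8}$$
Let $\zeta$ be exponential with rate $(1-\theta)\epsilon$. Expression (6) equals $\Pr(\rho_x(\tilde P)\le\theta n+\zeta)$. So the normalising constant is $I_x=\mathbb E\,\mathrm{vol}_x(\theta n+\zeta)$.

(a) For $t\ge\theta n$, (8) gives
$$\mathrm{vol}_{x'}(t)\le\mathrm{vol}_x(t+1)\le(1+1/t)^v\,\mathrm{vol}_x(t)\le e^{\theta\epsilon}\,\mathrm{vol}_x(t).$$
Thus $I_{x'}\le e^{\theta\epsilon}I_x$. The numerator (6) changes by a factor at most $e^{(1-\theta)\epsilon}$. The product of the two factors is $e^\epsilon$.

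(b) By (8), $I_x\ge\mathrm{vol}_x(\theta n)\ge\theta^v\ge e^{-v/\theta}=e^{-\theta\epsilon n}$. For $0\le\rho\le n$,
$$\epsilon\rho-(1-\theta)\epsilon[\rho-\theta n]_+\le2\theta\epsilon n.$$
So the expectation is at most $e^{3\theta\epsilon n}=e^{3\sqrt{\epsilon vn}}$.

(c) Let $\tau$ be a possible value of $\hat P_x$, with entropy $H(\tau)$. At most $e^{mH(\tau)}$ words have this empirical law. The probability of each is at most the product of $Q_k^*$ over its blocks. Hence $\Pr(\hat P_x=\tau)\le e^{-m\mathrm{KL}(\tau,Q_k^*)}$.

There are at most $(m+1)^v$ values of $\tau$, so $\mathbb E\,e^{m\mathrm{KL}(\hat P_x,Q_k^*)}\le(m+1)^v$. Finally,
$$J_k(\tilde P,Q)\le\epsilon W(\tilde P,\hat P_x)+\mathrm{KL}(\hat P_x,Q_k^*).$$
Condition on $x$ and apply (b). ∎

## Appendix D. Regret Analysis Proof

**Proof of Theorem 8.** Fix $\nu$. "Large $\ell$" means above a deterministic threshold. In both models, given the past, a batch of arm $a$ is emitted by $P_a$ from some initial law. We use nothing else about the model.

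*Step 1: Releases are accurate.* Call a release $\tilde P$ of arm $a$ in epoch $\ell$ *accurate* if $\mathrm{TV}(\tilde P,P_a^{(k)})<\delta$. If it is not, one of two things happens. Either $W(\tilde P,\hat P_x)\ge\delta/2$, or the count of some block differs from its stationary mean by at least $m\delta/v$.

Each count is 1-Lipschitz. By Proposition 6(b) and Lemma 3(b), the conditional probability of inaccuracy is at most
$$\exp\Big(3\sqrt{\epsilon vmk}-\frac{\epsilon m\delta}2\Big)+2v\exp\Big(-\frac{[m\delta/v-c']_+^2}{4c'mk}\Big).$$
For large $\ell$, we have $k\le v\le\log\ell$. So this is at most $\exp(-m\ell^{-2/3})$ for all $m\ge\ell$.

Let $E_\ell$ be the event that all releases of epoch $\ell$ are accurate. Then $\mathbb P(E_\ell^c)\le3Ke^{-\ell^{1/3}}$.

*Step 2: Commitments are safe.* By Proposition 6(c), each increment of $Z(\nu)$ has conditional exponential moment at most one. So at the test of epoch $\ell$,
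$$\mathbb P(Z(\nu)\ge L_\ell+\ell)\le e^{-L_\ell-\ell}.$$
Suppose that $Z(\nu)<L_\ell+\ell$ and that all the $V_a$ drawn in this epoch are accurate. If $A$ contains no optimal arm, then $\nu\in\hat\Lambda_\ell(\delta)$ and the test fails. In all cases, therefore, $V_a$ is drawn for some optimal arm. Once $2\delta$ is below the smallest positive gap, the committed arm is optimal.

The expected regret of line 6 is thus at most
$$\lceil e^{L_\ell}\rceil\big(e^{-L_\ell-\ell}+Ke^{-\ell^{10/3}}\big),$$
which is summable because $L_\ell\le\ell^3$.

Let $\ell_T$ be the first epoch with $L_\ell\ge\log T$. The first $\ell_T$ epochs cover the horizon. Also, $\ell_T=O((\log T)^{1/3})$ and $L_{\ell_T}\sim\log T$. An epoch has at most $3K+1$ runs, and lines 1–5 take at most $3K\ell^4k_\ell$ rounds. This proves the bound on switches and the $O(\log^2T)$ regret bound.

Assume from now on that $C^+(\nu)<\infty$.

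*Step 3: The plan is nearly optimal.* On $E_\ell$, for large $\ell$, we have $A=A^\star$ and $|\hat\Delta_a-\Delta_a|<2\delta$. Define $\Gamma_\ell(t)$ like $\hat\Lambda_\ell(t)$, with $A^\star$ in place of $A$ and $P_a^{(k)}$ in place of $V_a$. On $E_\ell$,
$$\hat\Lambda_\ell(\delta)\subseteq\Gamma_\ell(2\delta)\subseteq\hat\Lambda_\ell(3\delta)\subseteq\Gamma_\ell(4\delta).\tag{9}$$
Fix $\beta>0$. Choose $j$ and a vector $\eta$ that is feasible for $\Lambda_j$ and has cost at most $C^+(\nu)+\beta$. For large $\ell$, $\Gamma_\ell(4\delta)\subseteq\Lambda_j$. By Lemma 4(a,b), on $E_\ell$ and uniformly in $Q$,
$$\frac{J_k(U_a,Q)-1}{k}\ge D_\epsilon(P_a,Q)-o(1).$$
Take $m_a'=\max\{\ell,\lceil(1+\beta)\eta_a\ell^2/k\rceil\}$. Then $km_a'=((1+\beta)\eta_a+o(1))\ell^2$, and the left side of (7) is at least $(1+\beta-o(1))\ell^2$.

So the plan is feasible on $E_\ell$ for large $\ell$. By its optimality, line 4 has regret at most
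$$\big((1+\beta)(C^+(\nu)+\beta)+o(1)\big)\ell^2.\tag{10}$$

*Step 4: The test passes.* Let $H_\ell$ be the intersection of the $E_i$ over $\ell^{1/3}\le i\le\ell$. Work on $H_\ell$, with $\ell$ large, and take $\lambda\in\hat\Lambda_\ell(\delta_\ell)$.

The sets $\Gamma_i(2\delta_i)$ decrease with $i$. By (9), $\lambda\in\hat\Lambda_i(3\delta_i)$ for every $i$ in this range. So (7) held for $\lambda$ in epoch $i$. In that epoch,
$$|J_{k_i}(Y_a,Q_a)-J_{k_i}(U_a,Q_a)|\le2\epsilon k_i\delta_i\le\tfrac14,\qquad b(m_a,k_i)\le\tfrac14m_a.$$
Some arm lies outside $A^\star$, since $\lambda$ has an optimal arm there. So epoch $i$ added at least $i^2+\frac12\sum_am_a\ge i^2+i/2$ to $Z(\lambda)$.

An epoch $i<\ell^{1/3}$ added at least $-O(i^3)$, because $J_k\ge-\log S$ and $m_a\le i^3$. Therefore
$$Z(\lambda)\ge L_\ell+\ell^2/4-O(\ell^{4/3})\ge L_\ell+\ell.$$

*Step 5: Summing over epochs.* On $H_\ell$, line 1 costs $o(\ell^2)$, lines 2 and 5 cost nothing, and line 4 costs at most (10). Outside $H_\ell$, lines 1–5 contribute at most $3K\ell^4k_\ell\cdot3K\ell e^{-\ell^{1/9}}$ in expectation, which is summable.

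Summing up to $\ell_T$ bounds the regret by $\big((1+\beta)(C^+(\nu)+\beta)+o(1)\big)\log T$. Let $\beta\to0$. ∎

**Proof of Corollary 9.** By Proposition 7 and Theorem 8, DP-Block meets the assumptions of Theorem 5. This gives the first claim. In case (iii), $\Lambda_j=\Lambda_\infty$ for large $j$.

In cases (i) and (ii), each $\lambda\in\Lambda_j$ has an arm outside $A^\star$ with mean above $\mu^\star-1/j$. Hence
$$\mathrm{val}(\Lambda_j)\le\sum_{a\notin A^\star}\frac{\Delta_a}{D_{\inf}(P_a,\mu^\star-1/j)}.$$
By (3) and Lemma 4(c), the following statement suffices. For every $\alpha\in(0,1)$, there is $\xi>0$ such that each $Q\in\mathcal M$ with $\mu(Q)>\mu^\star-\xi$ admits $Q'\in\mathcal M$ with $Q'\ge(1-\alpha)Q$ and $\mu(Q')>\mu^\star$.

(i) With probability $\alpha$, replace the emitted symbol by one of maximal reward. The hidden chain is unchanged. The mean becomes $(1-\alpha)\mu(Q)+\alpha\max r$, which exceeds $\mu^\star$ for small $\xi$.

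(ii) At each state with $r(x)>\mu^\star$, stay with probability $\alpha$ and otherwise follow $Q$. Let $\omega$ be the stationary law of $Q$. The new stationary law is proportional to $\omega(x)/(1-\alpha)$ on these states and to $\omega(x)$ elsewhere. So $\mu(Q')-\mu^\star$ has the sign of
$$\mathbb E_\omega(r-\mu^\star)+\frac{\alpha}{1-\alpha}\mathbb E_\omega[r-\mu^\star]_+\ \ge\ -\xi+\frac{\alpha}{1-\alpha}\cdot\frac{\min_x|r(x)-\mu^\star|-\xi}{2}.$$
This is positive for small $\xi$.

It remains to show that $C(\nu)$ is finite in case (ii). Suppose that $a\notin A^\star$ and $D_\epsilon(P_a,Q^i)\to0$ with $\mu(Q^i)>\mu^\star$. Pass to a limit $Q$. By Lemma 4(b), $D_\epsilon(P_a,\cdot)$ is a supremum of lower semicontinuous functions, so $D_\epsilon(P_a,Q)=0$.

The minimiser in Definition 2 must then be $R=P_a$, so $h(P_a,Q)=0$. As $P_a$ is irreducible, $Q=P_a$. Hence $\mu(Q^i)\to\mu(P_a)<\mu^\star$, a contradiction. ∎

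## Appendix E. Separation Proof

**Proof of Theorem 10(a).** Take the chain $Q$ that flips from $0$ with probability $2p\mu'$ and from $1$ with probability $2p(1-\mu')$. Its mean is $\mu'$. Letting $\mu'\downarrow\mu^\star$ gives
$$D_{\inf}(P_2,\mu^\star)\le\inf_{\mu(Q)>\mu^\star}h(P_2,Q)\le\tfrac12\mathrm{kl}(p,2p\mu^\star)+\tfrac12\mathrm{kl}(p,2p(1-\mu^\star))=\kappa p+O(p^2).$$

For the lower bound, put $M=e^{2\kappa+1}$ and $g=\lceil4(\log M)/\epsilon\rceil$, and assume $p\le1/(2Mg)$. The $g$-step flip probability of $P_2$ is
$$u=\tfrac12\big(1-(1-2p)^g\big)\in[gp(1-gp),\,gp].$$
Let $Q$ be any primitive chain with mean above $\mu^\star$. Let $q_x$ be its $g$-step flip probability from $x$, and $q_x'$ the point of $[u/M,Mu]$ closest to $q_x$. Define
$$f(x,y)=\begin{cases}\log(u/q_x')&y\ne x,\\ \log\big((1-u)/(1-q_x')\big)&y=x,\end{cases}\qquad\phi(x_1,\dots,x_n)=\exp\Big(\frac1g\sum_{t=1}^{n-g}f(x_t,x_{t+g})\Big).$$
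We have $|f|\le\log M$, and each coordinate occurs in at most two terms. So $\phi$ is $\epsilon$-stable.

Since $q'_x$ lies between $u$ and $q_x$,
$$\sum_yQ^g(x,y)e^{f(x,y)}=1+\frac{(q_x-q_x')(u-q_x')}{q_x'(1-q_x')}\le1.$$
Split the sum in $\phi$ by the residue of $t$ modulo $g$, and use convexity of the exponential. This gives $\mathbb E\phi\le1$ under $Q$ from either initial state. Thus $\sum_xQ_n^*(x)\phi(x)\le2$, and (2) yields
$$D_\epsilon(P_2,Q)\ge\frac1{2g}\big(\mathrm{kl}(u,q_0')+\mathrm{kl}(u,q_1')\big).$$

We show that the bracket is at least $2\kappa u$, using $\mathrm{kl}(u,q)\ge u\log(u/q)-u+q$.

- If some $q_x'$ is an endpoint of the interval, its term alone is at least $u(\log M-1)=2\kappa u$.
- Otherwise, $q'=q$. Put $\sigma=(q_0+q_1)/2$. Stationarity gives $q_0q_1=4\mu(Q)(1-\mu(Q))\sigma^2\le e^{-2\kappa}\sigma^2$. So the bracket is at least $2\kappa u+2(u\log(u/\sigma)-u+\sigma)\ge2\kappa u$.

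Hence $D_{\inf}(P_2,\mu^\star)\ge\kappa u/g\ge\kappa p(1-gp)$. Conclude by (3). ∎

**Proof of Theorem 10(b).** Fix $\eta>0$ with $\eta k\epsilon p<1$. Choose $\beta\in(0,\frac12)$ such that
$$\gamma:=\eta\big(k\epsilon(p+\beta)-\log(1-\beta)\big)<1.$$
Obtain $\lambda$ by replacing arm 2 with a chain $Q$ of mean above $\mu^\star$ whose flip probabilities lie in $(0,\beta]$. Let $n=\lfloor\eta\log T\rfloor$ and $\Omega=\{N_2(T)\le n\}$. Let $\phi$ be the function on $\{0,1\}^n$ given by (5).

The batches cut the first $n$ positions into $B=o(n)$ pieces. The value of $\phi$ depends only on the counts of length-$k$ words in each piece.

Suppose that $\mathbb P_{\nu_p}(\Omega)$ stays bounded away from zero along a sequence of horizons. By the law of large numbers, there are words $x$ with at most $(p+\beta)n$ flips and with $\phi(x)$ bounded away from zero.

Rearrange each piece of $x$ as follows. For each symbol, consider its runs of length at least $k$. Shorten all but the first to length $k$, and insert the removed symbols into the first. Each deletion removes one constant window of length $k$, and each insertion restores one. So $\phi$ is unchanged.

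Each piece now has at most one run of each symbol that is longer than $k$. By changing only symbols in the other runs, we reach a piece with at most one flip. In total, at most $k((p+\beta)n+B)$ changes produce a word $y$ with at most $2B$ flips. Therefore
$$\mathbb E_Q\phi\ge Q^{(n)}(y)\,\phi(y)\ge e^{-o(n)}(1-\beta)^n e^{-k\epsilon(p+\beta)n}\ge T^{-\gamma-o(1)}.$$
By (5), the regret under $\lambda$ is at least $T^{1-\gamma-o(1)}$, which contradicts consistency. So $\mathbb P_{\nu_p}(\Omega)\to0$. Let $\eta\uparrow1/(k\epsilon p)$. ∎

## Appendix F. Universality Proof

Privacy follows as in Proposition 7, since the simulation reads disjoint batches only through the block mechanism.

Let $N$ be the smallest integer with $\sum_{j\le N}jk_j\ge n$. Each arm uses at most $N$ batches and leaves at most one partly unread. So there are at most $n+KNk_N=n+o(n)$ real pulls. Since $k_j\to\infty$, the first $N$ batches of all arms contain $w=o(n)$ blocks.

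Let $X$ be the real tapes and $Y$ the synthetic tapes, both restricted to these batches. Let $\Phi(y)$ be the probability of $E$ when the experiment reads the tapes $y$. As in Step 1 of the proof of Theorem 5, $\Phi$ is $\epsilon$-stable. By Proposition 6(a), so is $\Psi(x)=\mathbb E[\Phi(Y)\mid X=x]$.

Let $\mathbb E^\circ$ denote expectation when all blocks are independent and stationary. Lemma 3(c) gives
$$\mathbb P^{\rm sim}_\nu(E)\le c^w\,\mathbb E^\circ\Psi,\qquad\mathbb E^\circ\Phi\le c^w\,\mathbb P_\nu(E).\tag{11}$$

Let $\bar\Phi$ be the average of $\Phi$ over all permutations of blocks within each batch. It is $\epsilon$-stable and invariant under these permutations, and $\mathbb E^\circ\bar\Phi=\mathbb E^\circ\Phi$. The synthetic blocks are in random order, so $\Psi(x)=\mathbb E[\bar\Phi(Y)\mid X=x]$.

For two lists of $j$ blocks, the least Hamming distance over reorderings equals $j$ times the distance $W$ between their empirical laws. This follows from Birkhoff's theorem on doubly stochastic matrices. Rounding adds at most $k_jv_j$ to this quantity, where $v_j=|\mathcal X|^{k_j}$.

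Write $\hat P_{a,j}$ and $\tilde P_{a,j}$ for the empirical law and the release of batch $j$ of arm $a$. Then
$$\bar\Phi(Y)\le\bar\Phi(x)\prod_{a\le K}\prod_{j\le N}\exp\big(\epsilon jW(\tilde P_{a,j},\hat P_{a,j})+\epsilon k_jv_j\big).$$
Given $x$, the releases are independent. Proposition 6(b) yields
$$\Psi(x)\le\bar\Phi(x)\exp\Big(K\sum_{j\le N}\big(3\sqrt{\epsilon v_jjk_j}+\epsilon k_jv_j\big)\Big).$$
Since $v_j=O(\log j)$, the $j$-th term is $o(jk_j)$. So the exponent is $o(n)$. It does not depend on the experiment or on $E$. Taking $\mathbb E^\circ$ and using (11) proves the theorem. ∎
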